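\documentclass[draftcls,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{\textbf{Algorithm}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\us}{\underline{s}}
\newcommand{\uy}{\underline{y}}
\newcommand{\hs}{\underline{\hat{s}}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Bounds and Estimates of Guaranteed Accuracy for the ML Decoding Error Probability of Trellis Codes over AWGN Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that the ML frame-error probability $P_e$ of a trellis code with equiprobable codewords can be bounded and estimated with guaranteed accuracy at every SNR of the AWGN channel. Let $K$ be the number of comparisons made by the Viterbi algorithm. For general codes, which need not be geometrically uniform or of equal energy, a pruned union bound computed on the product trellis lies between $P_e$ and $6KP_e$. For distance-invariant codes, the conventional union bound $U$ satisfies $P_e\ge U/(K(1+U))$, and the exponent of $K$ is optimal. The pruned bound leads to an exact sampler of decoding errors. With it, $O(K/\epsilon^2)$ Viterbi decodings estimate $P_e$ to relative error $\epsilon$ with any fixed confidence, however small $P_e$ is. For binary linear codes and each fixed $\epsilon>0$, a deterministic algorithm, polynomial in the size of the bit-level trellis, gives upper and lower bounds that are tight up to $\epsilon$~dB and a factor $1+\epsilon$. Running times count operations on real numbers. Computing $P_e$ to exponential precision is shown to be \#P-hard for general codes.
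\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} purpose of bounds on the maximum-likelihood (ML) decoding error probability is to predict the performance of a code where simulation cannot reach. Many refinements of the union bound are known~\cite{Sason06}, among them the tangential bound~\cite{Berlekamp80}, the sphere bound~\cite{Herzberg94} and the tangential-sphere bound~\cite{Poltyrev94}. Zhuang, Liu and Ma~\cite{Zhuang13} extended these three bounds to general codes, which have neither geometrical uniformity nor equal energy, and evaluated them for terminated trellis codes on a product trellis. Their work leaves a basic question open. Given the trellis, how accurately can the error probability be determined with a polynomial amount of computation?

The classical answers are partial. Transfer-function bounds~\cite{ViterbiOmura,Forney72,Caire98} are accurate for a fixed code as the signal-to-noise ratio (SNR) tends to infinity. Lower bounds based on the distance spectrum~\cite{Seguin98,Cohen04,Barg05} match the union bound under additional conditions on the code and the SNR. Exact analyses of the Viterbi algorithm~\cite{Best95,Bocharova12} follow a Markov chain on the whole vector of state metrics and have been carried out only for small encoders. Importance sampling of error events~\cite{Sadowsky90} is often very effective, and efficient evaluations exist for random ensembles~\cite{Muller20}. We know of no earlier bound or estimator whose accuracy and polynomial cost have been proved for all trellis codes and all SNRs.

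In this paper, such guarantees are derived from a relation between the looseness of the union bound and the work of the decoder. Codewords are equiprobable throughout, $P_e$ is the frame-error probability, and $K$ is the number of comparisons in one Viterbi decoding. The results and their organization are as follows.

\begin{enumerate}
\item In Sec.~\ref{sec:bound} we define a pruned union bound $B$, computable on the product trellis, with $P_e\le B\le 6KP_e$ for every general trellis code. For distance-invariant codes the union bound $U$ itself obeys
\[
\frac{1}{K}\cdot\frac{U}{1+U}\le P_e\le U,
\]
and no smaller power of $K$ is possible. The elementary comparison $U\le(M-1)P_e$ involves instead the number $M$ of codewords, which can be exponential in $K$.
\item In Sec.~\ref{sec:sim} we sample exactly from the law of the transmitted and received vectors conditioned on a decoding error. The expected number of trials is at most $6K$, for every general trellis code and every SNR. This gives a fully polynomial randomized approximation scheme for the frame-error and average bit-error probabilities, in the real-arithmetic model.
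\item In Sec.~\ref{sec:det} we give deterministic bounds for binary linear codes that are tight up to a factor $1+\epsilon$ in noise level and in probability. They hold at every SNR, including those at which the code operates above the cutoff rate. The time is polynomial in the size of the bit-level trellis for fixed $\epsilon$, although the degree is far too large for practical use.
\item In Sec.~\ref{sec:hard} we prove two hardness results that limit further improvements. Sec.~\ref{sec:end} gives conclusions.
\end{enumerate}

Several ideas are borrowed. Describing a path by its departures from the survivors is standard in list decoding and in shortest-path enumeration~\cite{Seshadri94,Eppstein98}. The use of guessing moments follows Arikan~\cite{Arikan96}. One branch of our sampler is the union estimator of Karp, Luby and Madras~\cite{KLM89}. The closest relative of our results is Karger's scheme for network unreliability~\cite{Karger99}, which rests on a bound on the number of small cuts. The dimension reduction in Sec.~\ref{sec:det} follows Meka~\cite{Meka15}. Finally, a quantized error event is accepted by a nondeterministic automaton, so the counting scheme of Arenas {\em et al.}~\cite{Arenas21} suggests another route to a randomized estimate. We have not seen this carried out. Its cost would grow with the range and accuracy of the quantizer, and it would give no deterministic bound.

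\section{The Pruned Union Bound}\label{sec:bound}

\subsection{General Trellis Codes}

As in~\cite{Zhuang13}, a trellis has $N$ stages, one initial state $o$ and one final state. The branches of stage $t$ form a set $\mathcal B_t$. A branch $b\in\mathcal B_t$ has a label $\ell(b)\in\mathbb R^{n_t}$, $n_t\ge1$, and ends in a state $b^+$. States at different times are regarded as different. We assume that every state lies on a complete path and that distinct paths have distinct labels. The labels of the complete paths form a code $\C\subset\mathbb R^n$ with $M\ge2$ codewords. This covers block codes, terminated convolutional codes, trellis-coded modulation and intersymbol interference channels of finite memory.

The Viterbi algorithm keeps one incoming branch at each state $v\ne o$ and {\em discards} the others. The number of discarded branches, which is also the number of comparisons~\cite{McEliece96}, and the size of the trellis are
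\begin{equation}\label{eq:K}
K=\sum_{v\ne o}\big({\rm indegree}(v)-1\big),\qquad T=\sum_t n_t|\mathcal B_t|.
\end{equation}
We have $K\le T$, there are at most $T$ states, and $K$ does not increase on passing to a subtrellis. We write $\C_v$ for the code formed by the paths from $v$ to the final state.

Running times count operations on real numbers: arithmetic, comparisons, elementary functions, the Gaussian tail function $Q$ and its inverse, and uniform random draws. One Viterbi decoding costs $O(T)$.

\subsection{The Conventional Union Bound}

A uniformly chosen codeword $\us$ is sent over the AWGN channel with noise variance $\sigma^2$, and $f(\uy|\us)$ is the density of the output. For any finite code $\D$, the ML error probability and the union bound are given by
\begin{align}
|\D|\,P_e(\D)&=|\D|-\int\max_{\us\in\D}f(\uy|\us)\,{\rm d}\uy,\label{eq:Pe}\\
|\D|\,U(\D)&=\sum_{\us\ne\us'}Q\left(\frac{\|\us-\us'\|}{2\sigma}\right),\label{eq:U}
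\end{align}
where the sum is over ordered pairs in $\D$. Both products are zero for the empty code. We omit the argument when $\D=\C$. By~(\ref{eq:Pe}), disjoint codes satisfy
\begin{equation}\label{eq:super}
|\D_1|P_e(\D_1)+|\D_2|P_e(\D_2)\le|\D_1\cup\D_2|\,P_e(\D_1\cup\D_2)\le|\D_1|P_e(\D_1)+|\D_2|.
\end{equation}

Let $G$ be the position of the transmitted codeword when $\D$ is listed in order of decreasing likelihood. For $0<\rho\le1$ put
\[
U_\rho(\D)=\E\,(G-1)^\rho .
\]
Since $G-1$ counts the codewords that are more likely than the transmitted one, $U_1=U$. No other way of listing the codewords as a function of $\uy$ gives a smaller value of this moment, because the likelihood order is the order of the posterior probabilities. We can therefore bound $U$ from above by exhibiting any good list.

\begin{lemma}\label{lem:key}
For every trellis code, every $\sigma>0$ and $0<\rho\le1$,
\[
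U_\rho\le K^\rho P_e\,\max_{v\ne o}\big(1+U_\rho(\C_v)\big).
\]
\end{lemma}

\begin{IEEEproof}
Run the Viterbi algorithm on $\uy$. Every path other than the decoded one has a first discarded branch $b$. Before $b$ it coincides with the survivor into the starting state of $b$. After $b$ it is the $r$th most likely word of $\C_{b^+}$ for some $r\ge1$. The pair $(b,r)$ determines the path. List the decoded path first, then the paths with $r=1$, then those with $r=2$, and so on. There are $K$ discarded branches, so the path $(b,r)$ has position at most $1+Kr$.

For a branch $b$, let $F_b$ be the event that the transmitted path contains $b$ and that $b$ is its first discarded branch. These events partition the error event. Each $F_b$ depends only on the transmitted branches and the noise up to the stage of $b$. Given $F_b$, the rest of the transmitted path is therefore uniform on $\C_{b^+}$, and the later noise is independent of it and has its original law. Since $r^\rho\le1+(r-1)^\rho$,
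\[
U_\rho\le\sum_b\Pr\{F_b\}\,K^\rho\,\E[r^\rho\mid F_b]\le K^\rho\sum_b\Pr\{F_b\}\big(1+U_\rho(\C_{b^+})\big).
\]
The probabilities $\Pr\{F_b\}$ sum to $P_e$.
\end{IEEEproof}

A code is {\em distance-invariant} if every codeword has the same multiset of distances to the other codewords. Geometrically uniform codes have this property.

\begin{corollary}\label{cor:inv}
For a distance-invariant trellis code and every $\sigma>0$,
\begin{equation}\label{eq:inv}
\frac1K\cdot\frac{U}{1+U}\le P_e\le U .
\end{equation}
In particular, $\min\{U,1\}\le2KP_e$.
\end{corollary}

\begin{IEEEproof}
With a fixed prefix attached, $\C_v$ is a subcode of $\C$. Distance invariance gives $U(\C_v)\le U$. Apply Lemma~\ref{lem:key} with $\rho=1$.
\end{IEEEproof}

The three bounds of~\cite{Zhuang13} lie between $P_e$ and $\min\{U,1\}$, so they have the same guarantee for these codes. For general codes, (\ref{eq:inv}) fails. Take
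\[
\C=\{\pm1\}^{3m}\cup\big(\{\pm m^{-2}\}^{2m}\times\{0\}^m\big),\qquad\sigma=1/m .
\]
This code has a trellis with $K=O(m)$, and $P_e\le2^{-m}+3mQ(m)$ by~(\ref{eq:super}). The pairs in the second part alone contribute an amount of order $2^m$ to $U$. Thus a rare, crowded part of a code can make the union bound useless. The remedy is to count such parts as errors, in the way that Gallager's first bounding technique counts atypical noise as an error.

\subsection{Pruning the Trellis}

Let $q$ be a function with $Q\le q\le aQ$ at all the arguments that occur in~(\ref{eq:U}) for $\C$, where $a\ge1$. Let $\tilde U$ be the union bound with $q$ in place of $Q$.

\begin{definition}\label{def:prune}
Visit the states backward in time, ending with $o$. At a state $v$, let $\C'_v$ consist of the paths from $v$ to the final state that meet no marked state after $v$. {\em Mark} $v$ if $\C'_v$ is nonempty and $\tilde U(\C'_v)>1$. Let $\C'$ be the set of codewords that meet no marked state. The {\em pruned union bound} is
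\begin{equation}\label{eq:B}
B=\frac{|\C'|\,\tilde U(\C')+|\C\setminus\C'|}{M}.
\end{equation}
\end{definition}

\begin{theorem}\label{thm:bound}
For every general trellis code and every $\sigma>0$,
\[
P_e\le B\le\min\{1,\ \tilde U,\ 2aKP_e\}.
\]
\end{theorem}

\begin{IEEEproof}
The first inequality follows from the right side of~(\ref{eq:super}). If $\C'$ is nonempty, then $o$ is unmarked and $\C'=\C'_o$. Hence $\tilde U(\C')\le1$, and $B\le1$ in all cases.

Consider any nonempty $\C'_v$. Each later state $v'$ of its trellis is unmarked, and the paths from $v'$ in that trellis form $\C'_{v'}$. Thus $U(\C'_{v'})\le\tilde U(\C'_{v'})\le1$, and Lemma~\ref{lem:key} gives
\begin{equation}\label{eq:local}
\tilde U(\C'_v)\le aU(\C'_v)\le2aK\,P_e(\C'_v).
\end{equation}

Partition $\C\setminus\C'$ according to the last marked state $v$ of a codeword and its prefix up to $v$. Each part is a copy of $\C'_v$ and has $\tilde U>1$. Add $\C'$ as one more part. Summing over all parts $\D$, we obtain
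\[
MB\le\sum_{\D}|\D|\,\tilde U(\D).
\]
The right side is at most $M\tilde U$, since it counts only pairs inside a part. By~(\ref{eq:local}) and the left side of~(\ref{eq:super}), it is also at most $2aKMP_e$.
\end{IEEEproof}

\subsection{Computation on the Product Trellis}

A sum of a few exponentials can serve as $q$, so the distance spectrum need not be listed. Let $D$ be the diameter of $\C$, which one pass through the product trellis finds, and put
\[
J=\lceil\log_2(2+D/\sigma)\rceil .
\]

\begin{proposition}\label{prop:compute}
There is a function $q$ with $a=3$ for which the marks and $B$ can be computed in $O(JT^2)$ operations. The resulting bound satisfies $P_e\le B\le6KP_e$.
\end{proposition}

\begin{IEEEproof}
For $x\ge0$, Craig's formula~\cite{Craig91} reads $Q(x)=\frac1\pi\int_0^{\pi/2}h(\phi)\,{\rm d}\phi$, where $h(\phi)=\exp(-x^2/(2\cos^2\phi))$ is nonincreasing. Put $\phi_j=2^{-j}\pi/2$ and
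\[
q(x)=\frac1\pi\Big(\phi_Jh(0)+\sum_{j=1}^J\phi_jh(\phi_j)\Big).
\]
This is an upper Riemann sum, so $q\ge Q$. For $j<J$ we have $\phi_jh(\phi_j)\le2\int_{\phi_{j+1}}^{\phi_j}h$. If $x\le D/(2\sigma)$, then $x\tan\phi_J\le1$ and $h(0)\le2h(\phi_J)$. The two remaining terms then total at most $3\int_0^{\phi_J}h$. Hence $q\le3Q$.

We can write $q(\delta/(2\sigma))=\sum_{j=0}^J\mu_je^{-\lambda_j\delta^2}$ with positive coefficients. For states $v,v'$ at the same time, let $A_j(v,v')$ be the sum of $e^{-\lambda_j\|\us-\us'\|^2}$ over pairs of distinct paths from $\C'_v$ and $\C'_{v'}$. It is zero at the final state, and
\begin{equation}\label{eq:rec}
A_j(v,v')=\sum_{b,\hat b}e^{-\lambda_j\|\ell(b)-\ell(\hat b)\|^2}\Big(A_j(b^+,\hat b^+)+\mathbf 1\{b\ne\hat b,\ b^+=\hat b^+\}\,|\C'_{b^+}|\Big).
\end{equation}
Here $b$ and $\hat b$ run over the branches from $v$ and $v'$ to unmarked states. Likewise $|\C'_v|=\sum_b|\C'_{b^+}|$, with value one at the final state. The mark of $v$ is decided from $|\C'_v|\tilde U(\C'_v)=\sum_j\mu_jA_j(v,v)$. Each pair of branches in a stage is used once for each $j$.
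\end{IEEEproof}

\subsection{Reduction to Binary Codes}

For codes in $\{\pm1\}^n$ and fixed $\sigma$, let
\[
E_0(\rho)=-\ln\int\Big(\tfrac12f(y|1)^{\frac1{1+\rho}}+\tfrac12f(y|{-1})^{\frac1{1+\rho}}\Big)^{1+\rho}{\rm d}y
\]
be Gallager's function. The ratio $E_0(\rho)/\rho$ is strictly decreasing, and $E_0(1)$ is the cutoff rate in nats. Arikan's inequality~\cite{Arikan96} states that a binary code with $M$ equiprobable words satisfies
\begin{equation}\label{eq:arikan}
\E\,G^\rho\ge(1+\ln M)^{-\rho}M^\rho e^{-nE_0(\rho)} .
\end{equation}

\begin{proposition}\label{prop:sharp}
For every $\sigma>0$ and $\epsilon\in(0,1)$ there are binary linear trellis codes with $K\to\infty$, $U\to\infty$ and $P_e\le K^{-1+\epsilon}$. Hence the exponent of $K$ in~(\ref{eq:inv}) is optimal.
\end{proposition}

\begin{IEEEproof}
Fix $\rho\in(1-\epsilon,1)$ and a rate $R$, rational in bits, with $E_0(1)<R<E_0(\rho)/\rho$. Random time-varying convolutional codes of rate $R$ with $S$ states per stage have mean error-event probability $O(S^{-\rho})$ per stage~\cite[Sec.~5.1]{ViterbiOmura}. Terminate them after $\lceil\ln^2S\rceil$ stages. Some resulting code has rate $R-o(1)$, $K=O(S\ln^2S)$ and $P_e=O(S^{-\rho}\ln^2S)$. Inequality~(\ref{eq:arikan}) for the first moment gives $U\to\infty$. Then $K\to\infty$ by~(\ref{eq:inv}).
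\end{IEEEproof}

Pruning also gives a finite-length form of Viterbi's converse~\cite{Viterbi67} that needs neither linearity nor a shift-register structure.

\begin{corollary}
Let $0<\rho\le1$. Every trellis code in $\{\pm1\}^n$ with $\rho\ln M>nE_0(\rho)+\ln(4+4\ln M)$ has $P_e\ge K^{-\rho}/4$.
\end{corollary}

\begin{IEEEproof}
Use $U_\rho$ in place of $\tilde U$ in Definition~\ref{def:prune}. The proof of Theorem~\ref{thm:bound} gives $|\C\setminus\C'|\le2K^\rho MP_e$. If $P_e<K^{-\rho}/4$, then $\C'$ has more than $M/2$ words and $\E G^\rho\le1+U_\rho(\C')\le2$. This contradicts~(\ref{eq:arikan}) for $\C'$.
\end{IEEEproof}

\section{Exact Simulation of Decoding Errors for General Codes}\label{sec:sim}

\subsection{The Sampler}

Direct simulation waits $1/P_e$ frames for one error. We now use the two terms of~(\ref{eq:B}) as a proposal for rejection sampling. Take $q$ from Proposition~\ref{prop:compute}. Let $\hs(\uy)$ and $\hs'(\uy)$ be the Viterbi decisions in $\C$ and in $\C'$.

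\begin{algorithm}\label{alg}
One trial. With probability $|\C'|\tilde U(\C')/(MB)$ perform step~1, and otherwise step~2. The trial fails if it produces no output.
\begin{enumerate}
\item Draw distinct $\us,\us'\in\C'$ with probability proportional to $q(x)$, where $x=\|\us-\us'\|/(2\sigma)$. Continue with probability $Q(x)/q(x)$. Draw $\uy$ from $f(\cdot|\us)$ conditioned on being closer to $\us'$ than to $\us$. If $\hs'(\uy)=\us'$, output $(\us,\uy)$.
\item Draw $\us$ uniformly from $\C\setminus\C'$, and draw $\uy$ from $f(\cdot|\us)$. If $\hs(\uy)\ne\us$, output $(\us,\uy)$. If $\hs(\uy)=\us$ and $\C'$ is nonempty, output $(\hs'(\uy),\uy)$ with probability $f(\uy|\hs'(\uy))/f(\uy|\us)$.
\end{enumerate}
\end{algorithm}

\subsection{The Frame-Error Probability}

\begin{theorem}\label{thm:sim}
For every general trellis code and every $\sigma>0$, a trial of Algorithm~\ref{alg} succeeds with probability $P_e/B\ge1/(6K)$. Its output then has exactly the law of the transmitted and received vectors conditioned on an ML error. Consequently, for $\epsilon,\beta\in(0,1)$, an unbiased estimate that lies in $[(1-\epsilon)P_e,(1+\epsilon)P_e]$ with probability at least $1-\beta$ can be computed in
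\[
O\big(JT^2+KT\epsilon^{-2}\ln(2/\beta)\big)
\]
operations.
\end{theorem}

\begin{IEEEproof}
Apart from ties, which have measure zero, the pairs $(\us,\uy)$ with $\us\ne\hs(\uy)$ fall into three disjoint classes. We compute the density with which each is output.

First let $\us\in\C'$ and $\us\ne\hs'(\uy)$. The pair is produced by step~1, and only through the choice $\us'=\hs'(\uy)$. Its density is
\[
\frac{q(x)}{MB}\cdot\frac{Q(x)}{q(x)}\cdot\frac{f(\uy|\us)}{Q(x)}=\frac{f(\uy|\us)}{MB}.
\]
Next let $\us\notin\C'$ and $\us\ne\hs(\uy)$. The first case of step~2 produces the pair with the same density. Finally let $\us=\hs'(\uy)\ne\hs(\uy)$. Then $\hs(\uy)\notin\C'$, and the second case of step~2 produces the pair with density
\[
\frac{f(\uy|\hs(\uy))}{MB}\cdot\frac{f(\uy|\us)}{f(\uy|\hs(\uy))}=\frac{f(\uy|\us)}{MB}.
\]
Nothing else is output. The output density is thus $1/B$ times the joint density on the error event. Together with Proposition~\ref{prop:compute}, this proves the first two assertions.

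To draw the pair in step~1, choose $j$ with probability proportional to $\mu_jA_j(o,o)$. Then move forward, choosing one summand of~(\ref{eq:rec}) at each stage in proportion to its value. When a term $|\C'_{b^+}|$ is chosen, give both paths the same uniform continuation in $\C'_{b^+}$. The codeword in step~2 is drawn from path counts, with one extra bit recording whether a marked state has been met. Alias tables for all these choices are built in $O(JT^2)$ operations. The conditioning of $\uy$ affects only one Gaussian coordinate, which is drawn with $Q^{-1}$. A trial uses at most two Viterbi decodings and costs $O(T)$.

Run $\lceil18K\epsilon^{-2}\ln(2/\beta)\rceil$ trials and multiply the fraction of successes by $B$. The Chernoff bound gives the stated confidence.
\end{IEEEproof}

The number of trials does not depend on the SNR. The SNR enters the cost only through $J$, which grows logarithmically.

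\subsection{The Bit-Error Probability}

\begin{corollary}
Suppose that the branches also carry information bits, so that distinct paths carry distinct $k$-bit messages. Then $k$ times as many trials estimate the average bit-error probability $P_b$ with the same relative error and confidence. This holds both for Viterbi decoding and for bitwise maximum a posteriori (MAP) decoding.
\end{corollary}

\begin{IEEEproof}
Give a failed trial the score zero. For Viterbi decoding, score a success by the fraction of wrong bits. For MAP decoding, let $\pi_i$ be the posterior probability that bit $i$ is one, let $\pi^*$ be the largest posterior probability of a codeword, and use the score
\[
\frac{\sum_i\min\{\pi_i,1-\pi_i\}}{k(1-\pi^*)}.
\]
The forward-backward algorithm computes it. It lies in $[0,1]$, since each minimum is at most $1-\pi^*$. The density of the sampled $\uy$ is $(1-\pi^*)/B$ times the channel output density, so the mean score is $P_b/B$ in both cases. Either decoder defines a decision on the whole message, and hence $P_e\le kP_b$. The mean score is therefore at least $1/(6Kk)$, and the Chernoff bound applies again.
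\end{IEEEproof}

\section{Deterministic Bounds for Binary Linear Codes}\label{sec:det}

Proposition~\ref{prop:sharp} shows that the union bound can lose a factor close to $K$ above the cutoff rate. For binary linear codes we now remove this loss without simulation, at the price of an arbitrarily small shift in SNR.

\subsection{Counting Near Codewords}

The first lemma holds for general codes. It is a trellis counterpart of the cut-counting bound used in~\cite{Karger99}.

\begin{lemma}\label{lem:count}
Let a trellis code have minimum Euclidean distance $\delta$, and let $\lambda>0$ satisfy $Ke^{-\lambda\delta^2/4}\le1/2$. Then $\sum_{\us'\ne\us}e^{-\lambda\|\us'-\us\|^2}\le1$ for every codeword $\us$.
\end{lemma}

\begin{IEEEproof}
Let $H(v)$ be the sum of $e^{-\lambda\|\us'-\us\|^2}$ over $\us'\in\C_v$, with $\us$ restricted to the stages after $v$. Run the Viterbi algorithm from $v$ with received vector $\us$, breaking ties arbitrarily. A partial path that ends with its first discarded branch is at distance at least $\delta$ from the survivor at the same state, and is no closer to $\us$ than that survivor. It is thus at distance at least $\delta/2$ from $\us$. There are at most $K$ such partial paths, so
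\[
H(v)\le1+Ke^{-\lambda\delta^2/4}\max_{v'}H(v').
\]
Hence $\max_vH(v)\le2$. The term $\us'=\us$ contributes one to $H(o)$.
\end{IEEEproof}

\subsection{Localization of Error Events}

For the rest of this section, the code is binary and linear, each branch carries one code bit, and the bits are sent as $\pm1$. We may assume that the zero word is transmitted. Put $\gamma=4/\sigma^2$. For a nonzero binary vector $c$ of weight $|c|$, which need not be a codeword, define
\[
\delta_c=\sqrt{\gamma|c|},\qquad W_c=|c|^{-1/2}\sum_{i:\,c_i=1}Z_i,\qquad\Lambda_c=\delta_cW_c-\delta_c^2/2,
\]
where $-\sigma Z_i$ is the $i$th noise sample. Then $\Lambda_c$ is the log-likelihood ratio of $c$ against the zero word, and it is additive over disjoint supports. Let
\[
p(\theta)=\Pr\{W_c\ge\theta\delta_c/2\text{ for some nonzero codeword }c\}.
\]
Writing $P_e(\sigma)$ for the error probability at noise level $\sigma$, we have $p(\theta)=P_e(\sigma/\theta)$. Let $p_w(\theta)$ be the same probability with $c$ restricted to weight at most $w$.

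\begin{lemma}\label{lem:local}
Let $0<\epsilon<1$, and let $w$ be an integer with $\gamma w\ge128\epsilon^{-2}\ln(2/\epsilon)$. If $p_{4w}(1)\le1-\epsilon$, then
\[
p(1+\epsilon)\le p_{4w}(1+\epsilon)+T^2e^{-\epsilon^2\gamma w/64}.
\]
\end{lemma}

\begin{IEEEproof}
Fix two states. Let $\mathcal T$ be the set of labels of paths between them that have weight in $[w,2w]$, padded with zeros to length $n$. Two such paths can be completed by a common prefix and a common suffix. By linearity, the sum of two elements of $\mathcal T$ is a codeword of weight at most $4w$.

For a binary vector $c$, let $\mathcal R_c$ be the set of outputs for which $c$ is strictly more likely than $c+c'$ for every nonzero codeword $c'$ of weight at most $4w$. The sets $\mathcal R_c$, $c\in\mathcal T$, are disjoint. The quantity $\E[\mathbf 1_{\mathcal R_0}e^{\Lambda_c}]$ is the probability of $\mathcal R_0$ when $c$ is sent. Changing signs on the support of $c$ shows that it equals $\Pr\{\mathcal R_c\}$. Therefore
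\[
\E\Big[\mathbf 1_{\mathcal R_0}\sum_{c\in\mathcal T}e^{\Lambda_c}\Big]\le1 .
\]
Put $\Lambda=\max_{c\in\mathcal T}\Lambda_c$ and $L=\ln(2/\epsilon)$. Since $\Pr\{\mathcal R_0\}\ge\epsilon$, Markov's inequality gives
\[
\Pr\{\Lambda\le L\}\ge\epsilon/2\ge Q(\sqrt{2L}).
\]
As a function of $(Z_i)$, $\Lambda$ has Lipschitz constant at most $\sqrt{2\gamma w}$. The Gaussian isoperimetric inequality~\cite{LT91} and the assumption on $w$ yield
\[
\Pr\{\Lambda\ge\epsilon\gamma w/2\}\le Q\left(\frac{\epsilon\gamma w/2-L}{\sqrt{2\gamma w}}-\sqrt{2L}\right)\le Q\left(\epsilon\sqrt{\gamma w/32}\right)\le e^{-\epsilon^2\gamma w/64}.
\]

Now let a codeword $c$ of weight above $4w$ satisfy $W_c\ge(1+\epsilon)\delta_c/2$, that is, $\Lambda_c\ge\epsilon\gamma|c|/2$. Cut its path into segments with weights in $[w,2w]$. By additivity, some segment has log-likelihood ratio at least $\epsilon\gamma w/2$. A union bound over the at most $T^2$ pairs of states completes the proof.
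\end{IEEEproof}

\subsection{The Deterministic Bound}

We use two standard tools.

\begin{itemize}
\item {\em Dimension reduction}~\cite{EIO02}. Given $m'$ unit vectors and $\eta\in(0,1)$, one can find in deterministic polynomial time unit vectors in dimension $O(\eta^{-2}\ln(2m'))$ whose inner products differ from the given ones by at most $\eta$.
\item {\em Slepian's inequality}~\cite{LT91}. Let $X,X'$ be centered Gaussian vectors with equal variances and $\E X_iX_j\ge\E X'_iX'_j$ for all $i,j$. For any thresholds $t_i$, the event that $X_i\ge t_i$ for some $i$ is no more likely than the same event for $X'$.
\end{itemize}

\begin{theorem}\label{thm:det}
Given a trellis of a binary linear code with one code bit per branch, $\sigma>0$ and $\epsilon\in(0,1)$, a deterministic algorithm computes in $T^{{\rm poly}(1/\epsilon)}$ operations a number $B_\epsilon$ with
\[
P_e(\sigma)\le B_\epsilon\le(1+\epsilon)\,P_e\big((1+\epsilon)\sigma\big).
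\]
\end{theorem}

The number $B_\epsilon/(1+\epsilon)$ is then an equally tight lower bound at noise level $(1+\epsilon)\sigma$.

\begin{IEEEproof}
It suffices to compute, for $\epsilon\le1/20$, a number $B_\epsilon$ with
\begin{equation}\label{eq:goal}
p(1+\epsilon)\le B_\epsilon\le\frac{1+3\epsilon}{1-\epsilon}\,p(1-6\epsilon).
\end{equation}
The theorem follows by using~(\ref{eq:goal}) with accuracy $\epsilon/20$ and noise level $(1+\epsilon/20)\sigma$. Compute on the trellis
\[
\delta=\min_c\delta_c,\qquad\Theta=\sum_ce^{-\delta_c^2},
\]
where $c$ runs over the nonzero codewords. Note that $Q(\delta/2)\le p(1)$.

{\em Case 1: $\delta^2\ge16\epsilon^{-1}\ln(2K)$.} We have $Q(x')\le Q(x)e^{-(x'^2-x^2)/2}$ for $x'\ge x\ge0$. Lemma~\ref{lem:count}, with distances in units of $\sigma$ and $\lambda=\epsilon/4$, gives
\[
p(1+\epsilon)\le Q(\delta/2)\sum_ce^{-\epsilon\delta_c^2/4}\le Q(\delta/2).
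\]
Output $Q(\delta/2)$.

{\em Case 2: $\Theta>\epsilon^{-2}$.} Let $\mathcal V_c$ be the ML decision region of $c$. By the Cauchy--Schwarz inequality,
\[
(1-p(1))^2=\big(\E[\mathbf 1_{\mathcal V_c}e^{\Lambda_c}]\big)^2\le e^{\delta_c^2}\Pr\{\mathcal V_c\}.
\]
The regions are disjoint, so $(1-p(1))^2\Theta\le1$ and $p(1)>1-\epsilon$. Output one.

{\em Case 3: neither of the above.} Put $\zeta=\epsilon Q(\delta/2)/4$. Then $\ln(1/\zeta)=O(\epsilon^{-1}\ln T)$. Let $w$ be the least integer with $\gamma w\ge c_0\epsilon^{-3}\ln(T/\epsilon)$. For a large absolute constant $c_0$, this $w$ is admissible in Lemma~\ref{lem:local} and
\begin{equation}\label{eq:rem}
T^2e^{-\epsilon^2\gamma w/64}\le4\zeta .
\end{equation}
Since $\gamma\le\delta^2$, we also have $\gamma w=O(\epsilon^{-3}\ln(T/\epsilon))$. The set $\mathcal L$ of nonzero codewords of weight at most $4w$ has size at most $\Theta e^{4\gamma w}=T^{{\rm poly}(1/\epsilon)}$. List it by depth-first search, using the least remaining weight at each state to avoid dead ends. For a random vector $X=(X_c)_{c\in\mathcal L}$, write
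\[
F_X(\theta)=\Pr\{X_c\ge\theta\delta_c/2\text{ for some }c\in\mathcal L\}.
\]
Thus $F_W=p_{4w}$. We approximate it in three steps, with $\eta=c_1\epsilon^{24}$ for a small absolute constant $c_1$.

{\em Step 1: small perturbations.} Suppose that each $X_c$ is standard normal, and that $\xi_c=X'_c-X_c$ satisfies $\Pr\{|\xi_c|\ge r\}\le2e^{-r^2/(2\eta)}$ for all $r>0$. No independence is assumed. We claim that
\begin{equation}\label{eq:pert}
F_X(\theta)\le F_{X'}(\theta-\epsilon)+\zeta,\qquad F_{X'}(\theta)\le F_X(\theta-\epsilon)+\zeta .
\end{equation}
In either inequality, if the event on the left occurs and the event on the right does not, some $c$ satisfies both $|\xi_c|\ge\epsilon\delta_c/2$ and $|\xi_c|\ge|X_c-\theta\delta_c/2|$. The first condition has probability at most $2e^{-\epsilon^2\delta_c^2/(8\eta)}\le2e^{-4\delta_c^2}$. The second has probability at most
\[
\Pr\{|X_c-\theta\delta_c/2|\le\eta^{1/4}\}+\Pr\{|\xi_c|\ge\eta^{1/4}\}=O(\eta^{1/4}).
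\]
The probability of both is at most the geometric mean $O(\eta^{1/8})e^{-2\delta_c^2}$. The sum over $c$ is $O(\eta^{1/8})\epsilon^{-2}e^{-\delta^2}$. Since $e^{-\delta^2}=O(Q(\delta/2))$, this is at most $\zeta$ when $c_1$ is small.

{\em Step 2: reducing the dimension.} Find unit vectors $u_c\in\mathbb R^m$ with $|\langle u_c,u_{c'}\rangle-\E W_cW_{c'}|\le\eta$. Add zero coordinates if necessary so that $e^{-2m}\le\zeta$. We can take $m\le{\rm poly}(1/\epsilon)\ln T$. Let $V_c=\langle g,u_c\rangle$, where $g$ is standard normal in $\mathbb R^m$.

Add one common $N(0,\eta)$ variable to all coordinates of $W$, and add independent $N(0,\eta)$ variables to the coordinates of $V$, all independent of $W$ and $V$. The two resulting vectors have equal variances, and the first has the larger covariances. Slepian's inequality and two uses of~(\ref{eq:pert}) give
\[
F_W(\theta)\le F_V(\theta-2\epsilon)+2\zeta .
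\]
The same inequality holds with $W$ and $V$ exchanged.

{\em Step 3: summing over a grid.} Round each coordinate of $g$ to the nearest multiple of $\sqrt\eta$. Call the result $g'$, and put $V'_c=\langle g',u_c\rangle$. The rounding errors are independent, symmetric and at most $\sqrt\eta/2$ in magnitude. By Hoeffding's inequality, (\ref{eq:pert}) applies to $V$ and $V'$.

Let $\tilde p$ be the contribution to $F_{V'}(1-3\epsilon)$ of the grid points of norm at most $4\sqrt m$. The omitted probability is at most $\Pr\{\|g\|>3\sqrt m\}\le e^{-2m}\le\zeta$. A volume comparison bounds the number of retained points by $(O(\eta^{-1/2}))^m=T^{{\rm poly}(1/\epsilon)}$, so $\tilde p$ can be computed by direct summation. Combining the three steps,
\begin{equation}\label{eq:tilde}
p_{4w}(1)-4\zeta\le\tilde p\le p_{4w}(1-6\epsilon)+3\zeta .
\end{equation}

Output $B_\epsilon=(\tilde p+8\zeta)/(1-\epsilon)$. If $p_{4w}(1)>1-\epsilon$, then $B_\epsilon>1$. Otherwise Lemma~\ref{lem:local}, (\ref{eq:rem}) and~(\ref{eq:tilde}) give $p(1+\epsilon)\le\tilde p+8\zeta$. This proves the left side of~(\ref{eq:goal}). The right side follows from~(\ref{eq:tilde}) and $11\zeta\le3\epsilon\,p(1)\le3\epsilon\,p(1-6\epsilon)$.
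\end{IEEEproof}

\section{Limits of Efficient Computation}\label{sec:hard}

The cost in Theorem~\ref{thm:sim} is polynomial in $1/\epsilon$, and the algorithm uses the trellis itself rather than just a decoder. The next result indicates that both features are needed. Inputs here are rational numbers written in binary.

\begin{proposition}
\begin{enumerate}
\item Given a general code by a one-stage trellis, with $\sigma=1$, and an integer $t$ in unary, it is \#P-hard to compute $P_e$ to within $2^{-t}$.
\item Given $\sigma$ and a union of two trellis codes of length $n$ whose trellises order the coordinates differently, it is NP-hard to approximate $P_e$ within a factor $2^n$. Such a code is ML-decoded by two Viterbi decodings.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
1) Computing the number $L$ of linear extensions of a partial order $\prec$ on $\{1,\dots,m\}$ is \#P-complete~\cite{BW91}. We may assume that the order has at least one relation. Let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^{m+1}$, let $\alpha=2^{-m^2}$, and take
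\[
\C=\{0\}\cup\{\alpha(e_i-e_j):i\prec j\}.
\]
With standard normal noise $(Z_i)$, the largest log-likelihood ratio against $0$ is $\Lambda=\alpha\max_{i\prec j}(Z_i-Z_j-\alpha)$. Hence $\Pr\{\Lambda\le0\}=L/m!+O(m^2\alpha)$.

By~(\ref{eq:Pe}), adding the codeword $\alpha^2e_0$ increases $M(1-P_e)$ by
\[
\Delta=\E\big(e^{\alpha^2Z_0-\alpha^4/2}-e^{\max\{\Lambda,0\}}\big)_+ .
\]
The variable $Z_0$ is independent of $\Lambda$. The event $\Lambda\le0$ contributes $\tau\Pr\{\Lambda\le0\}$, where $\tau=1-2Q(\alpha^2/2)$ is of order $\alpha^2$. Elsewhere the integrand is at most $e^{\alpha^2|Z_0|}-1$, and it vanishes unless $0<\Lambda<\alpha^2|Z_0|$. Given $Z_0$, that event has probability $O(m^2\alpha|Z_0|)$. Thus $\Delta/\tau=L/m!+O(m^2\alpha)$. For large $m$, two error probabilities known to $O(m^2)$ bits determine $L$.

2) Take a 3-CNF formula with $n-1$ occurrences of variables, and assign a value $\pm1$ to each occurrence. The assignments that satisfy every clause have a trellis of bounded width in clause order. The assignments that are consistent on each variable have such a trellis in variable order. Append the symbol $0$ to the first set and $1$ to the second. The union has minimum distance one if the formula is satisfiable, and at least two otherwise. For $\sigma=1/n$, this gives $P_e\ge2^{-n}Q(n/2)$ in the first case and $P_e\le2^nQ(n)$ in the second. The ratio is $e^{\Omega(n^2)}$.
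\end{IEEEproof}

\section{Conclusions}\label{sec:end}

We have shown that, after a pruning step on the product trellis, the union bound of a general trellis code exceeds the ML error probability by at most a constant times the number of Viterbi comparisons. Decoding errors can therefore be sampled exactly, and their probability estimated to any relative accuracy, with a number of decodings that does not depend on the SNR. For binary linear codes, deterministic bounds within any fixed tolerance in SNR and probability can be computed in time polynomial in the size of the bit-level trellis. We do not know whether this last result extends to general codes, or whether the degree of its running time can be made independent of the tolerance.

\end{document}
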